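# THE ALTERNATING BASIS ALGORITHM FOR NONBIPARTITE MATCHING: A PRIMAL SIMPLEX METHOD IN CUBIC TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper develops a primal simplex algorithm for minimum cost perfect matching in arbitrary graphs. It works on Edmonds' linear program, written with one auxiliary node. That program has exponentially many rows and is highly degenerate. We identify a family of its bases, each stored in linear space, and a leaving rule that stays inside the family. Started in this family, the method converges under every choice of entering variables. With this leaving rule, Dantzig's entering rule is strongly polynomial. So is partial pricing, provided the blossoms are checked in a specified way once per pass. A parametric entering rule solves the problem from any given perfect matching in $O(n^3)$ arithmetic operations, degenerate pivots included, where $n$ is the number of nodes.

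## 1. INTRODUCTION

Degeneracy in the assignment problem was brought under control by Barr, Glover and Klingman [2], and independently by Cunningham [6]. They confined the simplex method to trees of a special shape, in which the leaving arc can be read from the graph. Orlin [15] later proved that Dantzig's rule is strongly polynomial on these trees. Akgül [1] found a primal simplex rule as fast as the Hungarian method.

Matching in general graphs has lacked a comparable theory. Edmonds' linear program [9] has a row for each odd set of nodes. A ratio test can therefore produce exponentially many ties, and an arbitrary basis has no evident graph structure.

Our aim is to supply this theory. We start from the observation that a tree of [2] stores one matching for each destination node, and that a pivot makes none of these matchings worse. We find bases of Edmonds' program with the same property. For a graph with $n$ nodes and $m$ edges, the results are as follows.

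1. One exchange rule, which takes $O(n)$ operations, keeps the basis in the family. The method is finite for every choice of entering variables (Theorem 1).
2. With this exchange rule, Dantzig's rule is strongly polynomial from every basis in the family. So are partial pricing with a blossom check in each pass and, in expectation, random choice with priority for one kind of degenerate pivot (Theorem 2).
3. From any perfect matching, a node-by-node rule reaches an optimal basis in $O(n^3)$ operations. Fewer than $n^2$ of its pivots change a basic edge or a node potential (Theorem 3).
4. A version with $O(n)$ working storage may read the edges in any order. For integer costs of absolute value at most $C$, it needs $O(n\log(nC))$ sweeps (Theorem 4).

The closest earlier algorithm is the primal method of Cunningham and Marsh [7]. It maintains a perfect matching and a nested family of blossoms, but is not formulated as a sequence of simplex pivots. We recall references to unpublished work of E. Koch (about 1979) relating that method to the simplex method, but have not been able to consult it. Chandrasekaran, Végh and Vempala [5] bound the number of linear programs in a cutting plane method, but not the pivots within them.

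There are also general results for 0/1 polytopes [3, 4, 17]. In particular, Sanità [17] constructs sequences of $O(d^3)$ simplex pivots in dimension $d$. For matching, $d$ is of order $m$, and the tableau has exponentially many rows. We know of no earlier cubic time simplex method for matching, and of no earlier polynomial bound for Dantzig's rule on Edmonds' program that counts degenerate pivots.

Several ingredients are borrowed. Nested odd cycles are Edmonds' blossoms. At optimality, Gabow [10] used costs of near-perfect matchings as dual variables, and Cygan, Gabow and Sankowski [8] recovered the blossoms from the edge weights that we call $w$. Here these quantities are used at every basis. Bounding pivots by geometric decrease of the gap follows [13, 15]. Parametric pivoting is due to Gass and Saaty [12], and auxiliary objectives with few values are used in [3].

## 2. BACKGROUND MATERIAL

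Let $G=(V,E)$ be a simple graph with $n=2k+1\ge3$ nodes, $m$ edges and real costs $c_e$. A *$v$-matching* is a perfect matching of $G-v$. Write $E(v)$ for the edges at $v$, and $E[S]$ for the edges with both ends in $S$. For $\mu\ge0$ with $\sum_v\mu_v=1$, the program $LP(\mu)$ is:

Minimize $cx$ subject to

$$x(E(v))=1-\mu_v,\qquad v\in V,$$

$$x(E[S])+s_S=\tfrac12(|S|-1),\qquad |S|\text{ odd},\ 3\le|S|\le n-2,$$

$$x\ge0,\quad s\ge0.$$

We put $s_S=0$ when $S$ is $V$ or a single node. The second equation then holds for these sets too.

To solve the perfect matching problem on a graph $H$, form $G$ by joining an auxiliary node $r$ to every node of $H$ at cost zero. Take $\mu$ to be the unit vector $e_r$. Then $x$ vanishes on $E(r)$, and $LP(e_r)$ is Edmonds' program for $H$, with some redundant rows.

All the programs $LP(\mu)$ have the same bases and the same reduced costs. The *violation* of a variable is the negative of its reduced cost. A variable is *eligible* if its violation is positive. We use three standard facts about basis exchanges.

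- If the entering variable has reduced cost $\bar c$ and the pivot element is $\alpha$, the leaving variable acquires reduced cost $-\bar c/\alpha$.
- An exchange between feasible bases with $\alpha>0$ obeys the minimum ratio test.
- An exchange with $\bar c=0$ changes no reduced cost.

The following reading of [2] motivates our construction. Delete the root from an alternating path basis. Every remaining origin has degree two, so for each destination $j$ the tree contains a matching that misses only $j$. Up to a common constant, the potential of $j$ is the negative of the cost of that matching. We therefore look for bases that are feasible for all the programs $LP(e_v)$ at once.

## 3. ALTERNATING BASIS DEFINITION AND PROPERTIES

Consider a family of odd node sets of size at least three, called *blossoms*. Assume that it contains $V$ and that any two members are nested or disjoint. The *children* of a blossom $B$ are the maximal blossoms and single nodes properly contained in it. Their number is odd, say $2h_B+1$. The parent of $B\ne V$ is written $B^+$. The smallest blossom containing both ends of an edge $e$ is written $B(e)$.

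**Definition.** An *alternating basis* is such a family together with a *ring* for each blossom $B$. The ring is a set of $2h_B+1$ edges that forms one cycle through all the children of $B$ when these are contracted. The basic variables are the ring edges and the slacks of the sets that are not blossoms.

For $v\in B$, define a perfect matching $M_v^B$ of $B-v$ recursively. It is empty if $B$ is a single node. Otherwise, delete from the ring the child $X$ containing $v$, and take the unique perfect matching of the remaining path. Add $M_v^X$. For each other child $Y$, add $M_u^Y$, where $u$ is the end in $Y$ of the chosen ring edge. Put $M_v=M_v^V$.

Two properties follow by induction.

**(a)** $M_v$ has exactly $h_B$ edges in the ring of $B$. The sum of $h_{B'}$ over the blossoms $B'\subseteq B$ is $(|B|-1)/2$. In particular, there are at most $k$ blossoms.

**(b)** $M_v\cap E[B]=M_u^B$ for some $u\in B$, called the *entry node* of $v$ in $B$. Neither $u$ nor $M_v\setminus E[B]$ depends on the rings and blossoms within $B$. If $v\in B$, then $u=v$, and $M_v\setminus E[B]$ is the same for all such $v$.

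**Remark 1.** An alternating basis is a feasible basis of every $LP(\mu)$. Its basic solution is $x=\sum_v\mu_v\chi(M_v)$, where $\chi$ denotes the incidence vector.

**Proof.** With $b$ blossoms there are $n-1+b$ ring edges and $b-1$ nonbasic slacks. So the number of basic variables equals the number of rows.

Suppose a vector supported on the basic variables solves the homogeneous equations. Then $x$ sums to zero over the edges leaving any node or blossom. Work downward from $V$. Once $x$ vanishes on the rings above $B$, the two ring edges at each child of $B$ have opposite values. The ring is odd, so these values are zero. Hence $x=0$, and then $s=0$. The columns are therefore independent.

The stated solution is a convex combination of matchings and has the required degrees, so it is feasible. By (a), its nonbasic variables vanish. ∎

Define the *potentials* $D_v$, their sum $\Phi$, and the edge *weights* $w$ by

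$$D_v=c(M_v),\qquad \Phi=\sum_vD_v,\qquad w_{uv}=c_{uv}+D_u+D_v.$$

Every $v$-matching $M$ satisfies

$$w(M)=c(M)+\Phi-D_v.\tag{1}$$

**Remark 2.** All edges in the ring of $B$ have the same weight $\lambda_B$, called the *level* of $B$ or of its ring. Moreover,

$$\Phi=\sum_Bh_B\lambda_B.\tag{2}$$

**Proof.** Let $uv$ be in the ring. The multiset $M_u^B+M_v^B+uv$ consists of the whole ring together with $M_p^X+M_q^X$ for each child $X$, where $p,q$ are the ends in $X$ of its two ring edges. It does not depend on $uv$. By (b), neither does $w_{uv}$. For (2), apply (1) to $M_v$ and use (a). ∎

**Remark 3.** The reduced cost of an edge $e$ is $w_e-\lambda_{B(e)}$. The reduced cost of the slack of a blossom $B\ne V$ is $\lambda_{B^+}-\lambda_B$.

**Proof.** Let $(x,s)$ satisfy the equations of $LP(\mu)$. The edges with $B(e)=B$ have total value $h_B-s_B+\sum_Xs_X$, where $X$ runs over the children of $B$. Hence (2) gives

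$$\sum_e\lambda_{B(e)}x_e=\Phi+\sum_{B\ne V}(\lambda_{B^+}-\lambda_B)s_B.\tag{3}$$

The degree equations give $wx=cx+\Phi-\mu D$. Therefore

$$cx=\mu D+\sum_e(w_e-\lambda_{B(e)})x_e+\sum_{B\ne V}(\lambda_{B^+}-\lambda_B)s_B.$$

Only nonbasic variables have nonzero coefficients on the right. ∎

We call the basis *ordered* if no slack is eligible, that is, if no blossom has a higher level than its parent.

**Remark 4.** Every perfect matching $M=\{u_1v_1,\dots,u_kv_k\}$ of $H$ gives an ordered alternating basis of $G$ with $M_r=M$.

**Proof.** Number the edges of $M$ by nonincreasing cost. Let the $i$th blossom be $\{r,u_1,v_1,\dots,u_i,v_i\}$, with the triangle $ru_iv_i$ as its ring. Its level is $2c(M)-c_{u_iv_i}$. ∎

If no perfect matching is known, artificial edges of large cost can supply one, as in [2].

**The exchange rule.** An entering variable determines a blossom $B$, a partition of $B$ into *parts*, a *cut ring*, and an odd path $Q'$. Paths are taken with the parts contracted.

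- If an edge $e$ enters, let $B=B(e)$. The parts are the children of $B$, the cut ring is the ring of $B$, and $Q'$ is the edge $e$.
- If the slack of $S$ enters, let $B=S^+$. The parts are the children of $S$ and the other children of $B$. The cut ring is the ring of $S$. The path $Q'$ is the ring of $B$, which starts and ends in $S$. The set $S$ ceases to be a blossom.

Let $X$ and $Y$ be the parts in which $Q'$ ends. They divide the cut ring into an even path $P$ and an odd path $Q$. If $X=Y$, then $P$ is empty and $Q$ is the whole cut ring. The rule interchanges the roles of $Q$ and $Q'$.

- If $Q$ is a single edge, that edge leaves, and $P\cup Q'$ becomes the ring of $B$.
- Otherwise the parts on $P\cup Q'$ form a new blossom $S'$ with ring $P\cup Q'$. The slack of $S'$ leaves, and $Q$ becomes the ring of $B$.

```
     .---- P  (even) ----.        before: ring P + Q,  with Q' outside
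    X ---- Q  (odd)  ---- Y
     '---- Q' (odd)  ----'        after:  ring P + Q', with Q  outside
```

*Figure 1. The exchange rule.*

The result is an alternating basis that differs from the old one in one basic variable. We call the exchange a *swap* if $X=Y$, and *proper* otherwise. A swap only reverses the nesting of two rings. An entering edge always gives a proper exchange.

Let the parts along $P$ be $X=P_0,P_1,\dots,P_{2p}=Y$. Let $Z$ be the union of the $P_i$ with $i$ odd. Thus $Z$ is empty exactly for swaps.

**Remark 5.** Let the entering variable have reduced cost $\bar c$, of any sign, and let the cut ring have level $\lambda$.

1. If the entry node of $v$ in $B$ lies in $Z$, then $D_v$ changes by $\bar c$. For all other $v$, the matching $M_v$ is unchanged.
2. After the exchange, the ring $P\cup Q'$ has level $\lambda+\bar c$, and the edges of $Q$ have weight $\lambda$.
3. If $\bar c<0$, the exchange is a primal simplex pivot for every $LP(\mu)$.

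**Proof.** By (b), it suffices to prove the first statement for $v\in B$. Both before and after the exchange, $M_v^B$ is determined by the perfect matching that it induces on $P\cup Q\cup Q'$ with the part containing $v$ deleted.

Two such matchings can differ only on an even cycle. For a swap there is no even cycle. Otherwise the only one is $Q\cup Q'$. If this cycle is alternating, the deleted part is interior to $P$, and the other interior parts of $P$ are matched among themselves. This forces $v\in Z$.

Now let $v\in Z$. The old matching uses the odd-numbered edges of $Q$ and the even-numbered edges of $Q'$. The new matching does the reverse. So it has one edge fewer in $Q$ and one more in $Q'$. The two matchings agree on $P$ and outside $B$, and they have equally many edges in each ring within a part. By Remark 3, the old weights on $Q$ and $Q'$ are $\lambda$ and $\lambda+\bar c$. Equation (1), with the old weights, shows that the cost changes by $\bar c$.

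No edge of $Q\cup Q'$ has an end in $Z$, so these edges keep their weights. This proves the second statement.

By Remark 3, the leaving variable now has reduced cost $-\bar c$. If $\bar c<0$, the pivot element is therefore $1$. Both bases are feasible by Remark 1, which proves the third statement. ∎

### Alternating Basis (AB) Algorithm for Matching

1. Start from any alternating basis, for example that of Remark 4.
2. While some variable is eligible, choose one and apply the exchange rule.

**Lemma 1.** The algorithm makes at most $k(k-1)/2$ swaps in succession.

**Proof.** Swaps change neither the rings, regarded as edge sets, nor their levels. For a set $T$ of at least two nodes, let $\tau(T)$ be the level of the smallest blossom containing $T$.

Consider a swap in which the slack of $S$ enters, so that $\lambda_S>\lambda_B$. The value $\tau(T)$ can change only if the smallest blossom containing $T$ was $B$ or $S$. If it was $B$, the new value is one of the two old levels $\lambda_B,\lambda_S$. If it was $S$, then $T$ is not contained in $X=S\cap S'$. Its smallest blossom is then $B$, which now has level $\lambda_S$. So $\tau(T)$ never decreases.

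Now let $T$ consist of the ends of the edges of two given rings. When these rings are swapped, $\tau(T)$ rises from the lower of their levels to the higher. Hence each pair of rings is swapped at most once. ∎

**Theorem 1.** From any alternating basis, and under any choice of eligible variables, the AB algorithm stops after finitely many pivots. No potential ever increases. At termination, $M_v$ is a minimum cost $v$-matching for every $v$.

**Proof.** By Remark 5, no potential increases, and each proper pivot lowers $\Phi$. There are finitely many bases, so there are finitely many proper pivots. Lemma 1 bounds the swaps between them. The final basis is optimal for every $LP(e_v)$. ∎

When every $\mu_v$ is positive, swaps are the only degenerate pivots of $LP(\mu)$. On that program, no entering rule can make the algorithm stall for more than $k(k-1)/2$ pivots.

## 4. CONVERGENCE UNDER STANDARD CHOICE RULES

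Let $M_v^*$ be a minimum cost $v$-matching. Define the *gap* of a basis by

$$\Gamma=\sum_v\bigl(D_v-c(M_v^*)\bigr).$$

The *gain* of a pivot is the decrease in $\Gamma$, which equals the decrease in $\Phi$. A swap has gain zero. The gain of a proper pivot is at least the violation of its entering variable.

**Definition.** A pivot *serves* a variable if the violation of that variable just before the pivot is at most the gain. A *round* is a sequence of consecutive pivots in which the first pivot serves every slack and each edge is served by some pivot.

A variable that is not eligible is always served. Apart from the two stated conditions, the pivots of a round are arbitrary.

**Lemma 2.** A round that starts with gap $\Gamma$ has total gain $\Delta\ge\Gamma/n^3$.

**Proof.** Let $w^0$ and $\lambda^0$ be the weights and levels at the start of the round. Call a number $\tau$ *clear* if it lies in none of the intervals $[\lambda_B^0-3\Delta,\lambda_B^0]$. Fix a clear $\tau$. Call a blossom *low* if its current level is below $\tau$, and *high* otherwise. We claim that throughout the round:

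(i) every high level exceeds $\tau+3\Delta-2\Delta'$, where $\Delta'$ is the gain so far;

(ii) no low blossom has a high child;

(iii) the maximal low blossoms are the same sets as at the start.

Initially (i) holds because $\tau$ is clear. A high child of a low blossom would have violation greater than $3\Delta$, so the first pivot could not serve it. Thus (ii) holds initially too.

Consider a pivot with violation $\delta$. If the slack of $S$ enters, then $\lambda_S>\lambda_B$. By (ii), $S$ and $B$ are then both low or both high. A swap merely interchanges their two levels. In a proper pivot, the new levels of $B$ and $S'$ lie in $\{\lambda-\delta,\lambda\}$, where $\lambda$ is the level of the cut ring. Every other level falls by $0$, $\delta$ or $2\delta$, while $\Delta'$ grows by at least $\delta$.

Hence (i) is preserved, no blossom changes class, and $S'$, if it is formed, has the class of $B$. If $B$ is low, the change takes place within a maximal low blossom. If $B$ is high, so are its ancestors, and only high blossoms are created or removed. This proves the claim.

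Suppose $e$ lies within no maximal low blossom. Then $B(e)$ is high throughout the round. When $e$ is served, (i) gives $w_e\ge\lambda_{B(e)}-\Delta>\tau$. Weights never increase, so $w_e^0>\tau$. By (a) and (ii), every matching therefore has at most

$$\sum_{B:\ \lambda_B^0<\tau}h_B\tag{4}$$

edges with $w_e^0<\tau$.

List the initial levels as $a_1\le\dots\le a_k$, with $\lambda_B^0$ repeated $h_B$ times. List the initial weights of the edges of $M_v^*$ as $b_1\le\dots\le b_k$. The numbers that are not clear have measure at most $3k\Delta$. If $a_i-b_i>3k\Delta$, there is a clear $\tau$ with $b_i<\tau<a_i$. Then $M_v^*$ has at least $i$ edges of weight below $\tau$, whereas (4) is at most $i-1$. This is impossible.

So $a_i-b_i\le3k\Delta$ for all $i$. By (1) and (2), at the start of the round,

$$D_v-c(M_v^*)=\sum_i(a_i-b_i)\le3k^2\Delta.$$

Summing over $v$ gives $\Gamma\le3nk^2\Delta\le n^3\Delta$. ∎

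Put $L=m\log n$. If the costs are integers of absolute value at most $C$, where $C\ge1$, we may instead take $L=\min\{m\log n,\log(nC)\}$. The next lemma is a form of an observation of Goemans reported in [16].

**Lemma 3.** If $\Gamma_1,\dots,\Gamma_q$ are positive gaps of alternating bases and $\Gamma_{i+1}\le\Gamma_i/2$ for all $i$, then $q=O(L)$.

**Proof.** Each $\Gamma_i$ equals $cy_i$ for an integer vector $y_i\in[-n,n]^m$. The $2^q$ subset sums of the $\Gamma_i$ are distinct, so those of the $y_i$ are distinct. Hence $2^q\le(2nq+1)^m$, which gives $q=O(m\log n)$. For integer costs we also have $1\le\Gamma_i\le n^2C$. ∎

**Theorem 2.** From any alternating basis, the AB algorithm satisfies the following bounds.

1. *Dantzig's rule.* If a variable of largest violation always enters, there are $O(n^3L)$ proper pivots.
2. *Partial pricing.* Suppose each pass first enters a most violated slack repeatedly, until a proper pivot has been made or no slack is eligible. The pass then visits, in any order, the blocks of any partition of $E$. In each block it enters a most violated edge, if one is eligible. Then there are $O(n^3L)$ passes.
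3. *Random choice.* Suppose eligible swaps have priority, and otherwise a uniformly random eligible variable enters. Then the expected number of proper pivots is $O(mn^3L)$.

In each case, a run with $p$ proper pivots has at most $k^2(p+1)$ pivots in all.

**Proof.** By Lemmas 2 and 3, a run contains only $O(n^3L)$ disjoint rounds that start with a positive gap. Once the gap is zero, only swaps are possible.

Under Dantzig's rule, each proper pivot serves all variables, so it is a round by itself.

Under partial pricing, all slacks are served by the proper pivot that ends the first part of a pass or, if there is none, by the next pivot. Each block is then served by its own pivot or, if it has no eligible edge, by the next pivot. So two consecutive passes contain a round unless the run ends. A pass that starts with gap zero ends at an optimal basis.

There are $m-n$ nonbasic variables. Under random choice, each proper pivot therefore enters a most violated variable with conditional probability at least $1/m$. It is then a round by itself.

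The last statement follows from Lemma 1. ∎

## 5. COMPUTATIONAL CONSIDERATIONS

A basis has at most $3k$ ring edges, so it is stored in $O(n)$ space. An exchange rebuilds the rings in $O(n)$ operations.

To update the potentials, mark the nodes of $Z$ and climb from $B$ to $V$. At each ancestor, consider a child other than the one just left. The matchings $M_v$ of its nodes all use the same ring edge into the child just left, and parity determines which edge this is. Mark these nodes if that edge ends at a marked node. At the top, add $\bar c$ to the marked potentials. This also takes $O(n)$ operations.

One climb from a node prices all its edges in $O(n)$ operations. All numbers involved are small integer combinations of the costs. Thus the rules of Theorem 2 run in strongly polynomial time, expected in the third case. We now give a much faster rule.

### 5.1 Admitting the Edges at One Node

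Call a basis *optimal for* an edge set $A$ if $A$ contains its ring edges and neither a slack nor an edge of $A$ is eligible. Suppose this holds. Let $N$ be a set of edges at one node $a$, disjoint from $A$. A *stage* will make the basis optimal for $A\cup N$.

Add a surcharge $t\ge0$ to the cost of each edge of $N$. For a fixed basis, all potentials, weights, levels and reduced costs are affine functions of $t$. We call their slopes *rates*.

The rate of $D_v$ is $|M_v\cap N|$, which is $0$ or $1$. Call $v$ *switched* if it is $1$. The node $a$ is never switched, so weights and levels have rates in $\{0,1,2\}$. Initially no node is switched, and the basis is optimal for $A\cup N$ when $t$ is large.

The blossoms containing $a$ form a chain $C_1\subset C_2\subset\dots\subset V$, called the *spine*. Put $C_0=\{a\}$. The children of spine blossoms that do not contain $a$ are called *beads*. They partition $V-a$.

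By (b), the nodes of a bead are all switched or all unswitched. Hence a bead that is a blossom has a level of rate $2$ or $0$, respectively. The edges within a bead, and the slacks of blossoms properly within it, have reduced costs independent of $t$.

For $v\ne a$, let $\ell(v)$ be the level of the spine ring passing through the bead of $v$. A basis that is optimal for $A\cup N$ at $t$ satisfies

$$w_{uv}\ge\ell(v)\quad\text{for }uv\in A\cup N,\ v\ne a,\ u\text{ outside the bead of }v,\tag{5}$$

$$\lambda_{X^+}\ge\lambda_X\quad\text{for each bead }X\text{ that is a blossom.}\tag{6}$$

Conversely, suppose the reduced costs within beads are nonnegative and the spine levels are nondecreasing upward. Then (5) and (6) imply optimality. Indeed, for an edge $e$ not within a bead, $\lambda_{B(e)}=\ell(v)$ for one of its ends $v$.

Call the pair $C_i,C_{i+1}$, where $i\ge1$, *free* if both ring edges of $C_{i+1}$ that meet $C_i$ end in $C_{i-1}$. Entering the slack of $C_i$ is then a *free swap*. It transposes the two rings on the spine, each with its own beads, and changes nothing in (5) or (6).

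If the pair is not free, an edge of the upper ring ends in a bead of the lower ring. Then (5) already implies that the two levels are in order.

The stage proceeds as follows, starting with a sufficiently large $t_0$.

1. Let $t$ be the least number in $[0,t_0]$ at which (5) and (6) hold.
2. Sort the spine by level at $t$, swapping adjacent pairs that are strictly out of order. If $t=0$, stop.
3. While some free pair has equal levels at $t$ and its upper ring has the larger rate, swap it.
4. Enter a slack or an edge of $A\cup N$ whose reduced cost is zero at $t$ and has positive rate. Set $t_0=t$ and go to step 1.

We call the pivots of step 4 *major*.

**Remark 6.** These steps can be carried out, and every entering variable is eligible for the original costs. In each swap of steps 2 and 3, the pair is free and the upper ring has the larger rate. No major pivot is a free swap. At the stop, the basis is optimal for $A\cup N$.

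**Proof.** Assume inductively that the basis is optimal at $t_0$ when step 1 begins. Since (5) holds at $t$, every pair swapped in step 2 is free. Such a pair of rings was in order at $t_0$ and is strictly out of order at $t$. So the upper ring has the larger rate, and the pair is out of order at surcharge zero as well. After step 2 the basis is optimal at $t$.

In steps 3 and 4, the entering reduced cost vanishes at $t>0$ and has positive rate. It is therefore negative at surcharge zero, and the pivot preserves optimality at $t$.

It remains to find the variable of step 4. If an adjacent spine pair is out of order just below $t$, take its lower slack. By step 3, this pair is not free. Otherwise the spine is in order just below $t$. By the choice of $t$, some inequality in (5) or (6) fails there. In case (6), take the slack of $X$. In case (5), take $uv$, since $w_{uv}<\ell(v)\le\lambda_{B(uv)}$ just below $t$. In each case the reduced cost is nonnegative at $t$ and negative just below, as required. ∎

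### 5.2 Counting Pivots and Operations

**Lemma 4.** In one stage, each $M_v$ changes at most once. There are at most $n-1$ proper pivots, at most $2(n-1)$ major pivots, and fewer than $9n^2$ free swaps.

**Proof.** Apply Remark 5 to the cost vector $\chi(N)$. Each entering reduced cost has positive rate. So any change of $M_v$ raises the rate of $D_v$, necessarily from $0$ to $1$. Each proper pivot thus switches a new node, and no node switches back. This gives the first two assertions.

Next consider how a major pivot changes the beads. Its blossom $B$ is on the spine, because reduced costs within beads have rate zero.

Suppose the slack of a bead $S$ enters. The level of $S$ has a smaller rate than that of its parent, so $S$ is unswitched. The node $a$ lies in an interior part of $Q'$, and the children of $S$ become beads. Call this a *split*.

In every other case, the parts are beads together with one part containing $a$. If a blossom $S'$ is formed and misses $a$, it becomes a bead. By Remark 5 its level has positive rate, so it is switched. Call this a *merge*. Otherwise the beads do not change. A swap of this last kind would be free, so every major swap is a split or a merge.

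An unswitched bead never arises from a merge. Each split therefore opens a different blossom of the stage's initial basis, and there are at most $k$ splits. Switched beads are never split, so the merged sets remain distinct blossoms to the end of the stage. Hence there are at most $k$ merges. The number of major pivots is at most $(n-1)+2k=2(n-1)$.

Finally, regard the one or two rings produced by a proper pivot as new. Then fewer than $3n$ rings exist during the stage, and the rate of each never decreases. A surviving ring that leaves the spine enters a switched bead and never returns. Major pivots preserve the order of the rings that stay on the spine.

Successive free swaps of the same two rings therefore require first one ring, and then the other, to have the strictly larger rate. Rates lie in $\{0,1,2\}$, so this can happen at most twice. There are fewer than $9n^2$ free swaps. ∎

**Lemma 5.** A stage can be performed in $O(n^2)$ operations.

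**Proof.** Store the spine as an array of rings. Record the bead of each node, the spine ring of each bead, and the two nodes at which each spine ring meets the child containing $a$. A free swap can then be recognized and made in constant time. Keeping a list of the adjacent pairs that need swapping, steps 2 and 3 take $O(n)$ operations plus a constant per swap. A major pivot, with the rebuilding of these records, takes $O(n)$.

It remains to perform step 1 and to identify a tight inequality for step 4. Inequalities (6), and inequalities (5) for edges of $N$, can be scanned in $O(n)$ operations.

An inequality (5) can fail as $t$ decreases only if $w_{uv}$ has a larger rate than $\ell(v)$. For $uv\in A$, this forces $u$ to be switched. The reason is that a ring through a switched bead has rate at least one, so $\ell(v)$ always has at least the rate of $D_v$. It therefore suffices to know:

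- for each unswitched node, its lightest edge of $A$ to a switched node;
- for each switched bead, its lightest edge of $A$ to another switched bead.

The edges compared in each minimum have equal rates. Once a node is switched, its potential is a fixed function of $t$. So these minima can be maintained as in the cubic blossom algorithm [14].

Specifically, keep the lightest edge between each pair of switched beads. Each newly switched node is registered in $O(n)$ operations. A merge of $j$ beads combines $j$ rows of this table in $O(jn)$ operations, and does not alter the minima of the other beads. The values $j$ sum to $O(n)$. Thus maintenance takes $O(n^2)$ operations in all, and each execution of step 1 takes $O(n)$. Lemma 4 completes the proof. ∎

Our main result follows.

**Theorem 3.** For arbitrary real costs and any ordered starting basis, the AB algorithm can be run to optimality in $O(n^3)$ arithmetic operations and comparisons. This includes the basis obtained from any perfect matching by Remark 4. The run has $O(n^3)$ pivots. Fewer than $n^2$ are proper, and at most $n$ are nondegenerate for $LP(e_r)$.

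**Proof.** Let $A$ initially be the set of ring edges. For each node $a$ in turn, perform a stage with $N=E(a)\setminus A$, and then add $N$ to $A$. After $n$ stages, $A=E$. By Remarks 5 and 6, all exchanges are primal simplex pivots for the original costs. Lemmas 4 and 5 give the bounds. ∎

### 5.3 Memory Requirements

Suppose now that each stage takes $A$ to be only the current ring edges, and $N$ to be any set of other edges at one node. Then $A\cup N$ has $O(n)$ members, and step 1 can scan them directly. Such a stage needs $O(n)$ working storage and $O(n^2)$ operations. A *sweep* is any sequence of these stages in which every edge belongs to $A\cup N$ at least once.

**Theorem 4.** From an ordered basis, each sweep multiplies the gap by at most $1-1/n$. An optimal basis is reached in $O(nL)$ sweeps, whatever the order of the edges.

**Proof.** The basis is ordered between stages. For distinct nodes $u,v$, let $U(u,v)$ be the level of the smallest blossom containing both. Two blossoms with a common node are nested, so

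$$U(u,v)\le\max\{U(u,z),U(z,v)\}.\tag{7}$$

We first show that a stage does not increase $U$. Before the stage, $u$ and $v$ are joined by a path of ring edges, each of weight at most $U(u,v)$. These edges belong to $A$. After the stage they are not eligible, and their weights are no larger. The new value of $U$ on each of them is thus at most the old $U(u,v)$. Now apply (7).

Use superscripts $0$ and $1$ for the start and end of a sweep. Each edge is ineligible after some stage, so $U^1(e)\le w_e^0$ for all $e$. Apply (3) to $M_v^*$ at the final basis, and (1) at the initial basis. This gives

$$\Phi^1\le\sum_{e\in M_v^*}U^1(e)\le w^0(M_v^*)=\Phi^0-\bigl(D_v^0-c(M_v^*)\bigr).$$

For some $v$, the bracket is at least $\Gamma^0/n$. By Lemma 3, the gap is zero after $O(nL)$ sweeps. The basis is then ordered. No edge is eligible, since entering it would give a positive gain. ∎

## 6. COMPARISON OF BOUNDS

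Table I compares the results with their predecessors. Degenerate pivots are counted throughout.

**Table I**

| Method | Problem | Pivots |
|---|---|---|
| Any entering rule [2, 6] | assignment | finite |
| Dantzig's rule [15] | assignment | $O(n^2m\log n)$ |
| Akgül's rule [1] | assignment | $O(n^2)$ |
| Sanità's sequences [17] | 0/1 polytopes of dimension $d$ | $O(d^3)$ |
| Any entering rule, Theorem 1 | general matching | finite |
| Dantzig's rule, Theorem 2 | general matching | $O(n^5L)$, of which $O(n^3L)$ are proper |
| Node-by-node rule, Theorem 3 | general matching | $O(n^3)$, of which fewer than $n^2$ are proper |

The running time in Theorem 3 has the same order as that of the classical blossom implementation [14] and, on dense graphs, that of Gabow's algorithm [11]. We do not claim an improvement over methods that are not simplex methods, and no computational tests have been made.

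Two questions remain open here. We do not know whether $O(n^2)$ pivots suffice when swaps are counted. We also do not know whether random choice remains polynomial without priority for swaps.
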